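\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Greenwaves under Random Arrivals: Asymptotically Optimal on Large Grids, Never on Long Avenues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traffic light controllers trained by deep reinforcement learning (DRL) have been seen to form ``greenwaves''. This has been explained by the optimality of the greenwave on one avenue with deterministic traffic. In this paper, we determine when the greenwave is asymptotically optimal with random traffic, on a grid of $m$ one-way avenues and $n$ one-way cross streets with switch-over times and travel times. First, when both $m$ and $n$ grow, a fixed-time greenwave that uses no measurements achieves the minimum average delay up to a factor $1+o(1)$. This holds against all policies, including those that know the future, and uniformly up to capacity. Secondly, when $m$ is fixed and $n$ grows, every greenwave, adaptive or not, is suboptimal by a constant factor, at every load and for arbitrarily weak noise. Near-optimal policies must then delay avenue traffic at a positive fraction of the intersections. Thirdly, in heavy traffic we obtain the optimal cost and an optimal cycle for a large grid in closed form, and an explicit rule that beats every greenwave on a long avenue by up to $26\%$.
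\end{abstract}

\section{Introduction}

Traffic lights account for much of the delay in urban road networks. A large body of work tries to reduce this delay by reacting to measured queues, often through deep reinforcement learning (DRL). Zhu, Liu, Borst and Walid \cite{zhu} trained such a controller on a $5\times10$ grid with random arrivals and reported a ``greenwave'': a vehicle that has entered the network meets only green lights. They took this as evidence that the learned policy is good. In support, they gave an optimality argument for one avenue with uniform cross streets and deterministic fluid traffic. Stochastic traffic was left for future research.

Randomness changes the problem in three ways. 1) Each intersection now has a reason to follow its own queues. At an isolated intersection, ignoring them can triple the delay (Section~\ref{sec:perf}). 2) An intersection that follows its own queues falls out of step with its neighbors and stops their platoons. Coordination and adaptation therefore compete. 3) The control problem is far too large to solve numerically, so simulations cannot tell how far any policy is from the optimum.

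In this paper, we decide the competition between coordination and adaptation for large networks. The outcome depends on the shape of the network and not on its load. The greenwave is asymptotically optimal on two-dimensional grids, the setting in which it was observed. It is not asymptotically optimal on a long avenue, the setting of the deterministic argument.

Our contributions are the following.
\begin{itemize}
\item On an $m\times n$ grid with $\min(m,n)\to\infty$, no policy improves on the best fixed-time greenwave by more than a vanishing fraction (Theorem~\ref{thm:grid}). The grid size needed stays bounded as the load approaches capacity.
\item With any fixed number of avenues and $n\to\infty$, a causal policy beats all greenwaves by a constant factor, at every load. Any policy that does so breaks the wave at a positive fraction of the intersections (Theorem~\ref{thm:strip}).
\item In heavy traffic, we find the optimal cost of a large grid and a cycle that attains it. We also give an explicit gain over greenwaves on long avenues (Theorem~\ref{thm:heavy}).
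\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the two main theorems. Section~\ref{sec:perf} evaluates the costs in heavy traffic, and Section~\ref{sec:concl} concludes. The proofs of the theorems are in the appendix.

\section{Related Works}\label{sec:related}

We discuss conventional methods first and learning methods afterwards.

\subsection{Conventional Methods}

\begin{itemize}
\item Single intersection. Webster \cite{webster} gave the classical approximate formula for the best fixed cycle. Borst \emph{et al.} \cite{borst} studied the optimization of fixed-time polling schemes. Boon \emph{et al.} \cite{boonHT} proved heavy-traffic limits for the fixed-cycle queue and derived square-root rules for dividing a given cycle. The split in our Theorem~\ref{thm:heavy} is a rule of this type. For adaptive service, Coffman, Puhalskii and Reiman \cite{cpr} separated a fast sawtooth from a slow diffusion, and Reiman and Wein \cite{rw} used this separation to design policies. We use the same two time scales.

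\item Multiple intersections. Newell \cite{newell} discusses fixed-time and actuated control on arterials and grids by approximate methods. Networks under a given fixed-time plan are analyzed in \cite{mpv,boonNet}. Max-pressure policies are throughput-optimal \cite{varaiya}, and suitable variants remain so with switch-over times \cite{hsieh}, but this does not determine the minimum delay. Greenwaves and self-organizing controllers are studied by simulation in \cite{brockfeld,lammer}.
\end{itemize}

\subsection{Deep Reinforcement Learning Methods}

Greenwave patterns were reported for deep Q-networks on an avenue \cite{liu}, for an actor-critic method on a grid \cite{zhu}, and for decentralized policy optimization on a corridor \cite{song}. These are experimental findings. The closest theoretical result is the deterministic analysis in the appendix of \cite{zhu}.

Unlike these works, we compare greenwaves with the optimum over all policies in a stochastic network. We know of no earlier result that identifies this optimum asymptotically for a grid with switch-over times. Three general ideas are borrowed. Averaging over many units that share one control is familiar from restless bandits \cite{ww}, although here the signals are not constrained to agree and their agreement must be proved. Differentiating a queue with respect to switching times is infinitesimal perturbation analysis \cite{glasserman}. Weighing the cost of a domain wall against a gain from disorder follows the Imry--Ma argument \cite{imry}. No theorem from these three sources is used.

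\section{Model Description and Problem Formulation}\label{sec:model}

We take the continuous-time model from the appendix of \cite{zhu} and add random input, several avenues and travel times.

\subsection{Model for Single Traffic Light}

A signal runs cyclically through green, yellow, red and orange. The avenue is open during green, and the cross street is open during red. Yellow and orange have fixed lengths $Y,O>0$, and we put $L=Y+O$. Each green and each red may have any nonnegative length.

Traffic is a fluid that leaves an open queue at rate at most one, in order of arrival. Let $I$ be the cumulative input of an initially empty queue, and let $S(s,t)$ be its open time in $[s,t]$. Its cumulative output and its content are
\begin{equation}\label{eq:queue}
D(t)=\inf_{0\le s\le t}\{I(s-)+S(s,t)\},\qquad
V(t)=\sup_{0\le s\le t}\{I[s,t]-S(s,t)\}.
\end{equation}

External inputs are compound Poisson processes. The batch size $b$ has a fixed law with a bounded density on a bounded interval, and $\zeta=\E b^2/\E b$. The mean input rate is $\lambda_0>0$ on an avenue (type $0$) and $\lambda_1>0$ on a cross street (type $1$). The variance rates are then $\lambda_0\zeta$ and $\lambda_1\zeta$, and deterministic traffic is the limit of small batches. We assume
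\[
\eps=1-\lambda_0-\lambda_1>0 .
\]
A \emph{plan} $\pi$ is a deterministic periodic signal. We write $\phi_k(\pi)$ for the long-term average expected content of a type-$k$ queue under $\pi$.

\subsection{Model for Multiple Traffic Lights}

Avenue $i\in\{1,\dots,m\}$ meets street $j\in\{1,\dots,n\}$ at node $(i,j)$. Avenue $i$ receives input $A_i$ at $(i,1)$, and street $j$ receives input $B_j$ at $(1,j)$. These inputs are independent. Traffic passes all nodes of its road in increasing order and does not turn. Queues have unlimited room.

Streets have positions $0=x_1\le x_2\le\cdots$ and avenues have positions $0=y_1\le y_2\le\cdots$, measured in travel time. Consecutive gaps are arbitrary numbers in $[0,\bar x]$, with $\bar x$ fixed. The \emph{local time} at $(i,j)$ is real time minus $x_j+y_i$. All times below are local, so the output of one queue is the input of the next without delay. Inputs start at time $0$ in an empty network.

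A \emph{policy} chooses all $mn$ signals. It may be randomized and may use the whole history of the network in real time. A \emph{clairvoyant} policy may also use future inputs. A \emph{greenwave} is a policy under which all nodes show the same signal in local time. Traffic then waits only at the first node of its road. The common signal may react to the queues, as in \cite{zhu}. If it is a plan, we call the greenwave \emph{fixed-time}.

\subsection{Objective Function for Optimization}

Let $\Phi_{ij}(t)$ and $\Psi_{ij}(t)$ be the avenue and street queues at $(i,j)$. The cost of a policy is
\[
J=\limsup_{H\to\infty}\frac1H\int_0^H\sum_{i,j}\E[\Phi_{ij}(t)+\Psi_{ij}(t)]\,dt ,
\]
which is the rate at which delay accumulates. Let $J^*(m,n)$ be its infimum over policies. The infimum over fixed-time greenwaves is
\[
F(m,n)=\inf_\pi\{m\phi_0(\pi)+n\phi_1(\pi)\}\ \ge\ J^*(m,n).
\]
For fixed $m$, the ratio $F(m,n)/n$ decreases as $n\to\infty$ to
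\[
f=\inf\{\phi_1(\pi):\phi_0(\pi)<\infty\}.
\]

\section{Optimality of the ``Greenwave'' Policy}\label{sec:main}

\subsection{Large Grid Road Networks}

\begin{theorem}\label{thm:grid}
For every $\lambda_*>0$,
\[
\frac{F(m,n)}{J^*(m,n)}\longrightarrow1\qquad\text{as }\min(m,n)\to\infty ,
\]
uniformly over travel times and over all loads with $\lambda_0,\lambda_1\ge\lambda_*$ and $\lambda_0+\lambda_1<1$. The same holds if $J^*$ is the infimum over clairvoyant policies.
\end{theorem}

The reason is geometric. A greenwave has $m+n$ nonempty queues, while the grid has $mn$ nodes. A competitive policy must therefore keep most square blocks of nodes almost empty. In such a block every avenue crosses every street with almost no delay, which forces the traffic to obey one common signal. A single signal cannot exploit the independent fluctuations of many roads.

\subsection{Long Avenues}

\begin{theorem}\label{thm:strip}
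Fix $m\ge1$ and any load.
\begin{enumerate}
\item[(a)] $\limsup_{n\to\infty}J^*(m,n)/n<f$.
\item[(b)] For every $\eta>0$ there is $c>0$ with the following property for all large $n$. If a policy, even a clairvoyant one, has $J\le(f-\eta)n$, then every avenue has at least $cn$ nodes at which its long-term average expected queue (an upper limit, as in $J$) is at least $c$.
\end{enumerate}
\end{theorem}

The policy in (a) starts from a nearly optimal plan. It slightly delays a platoon that is about to reach a long run of backlogged cross streets. The delay is paid once and helps every street in the run. The proof shows that the effect on the streets further downstream can be controlled.

\begin{corollary}
Fix the load, and let $G(m,n)$ be the infimum of $J$ over all greenwaves, including adaptive ones. Along any sequence of grids with $mn\to\infty$,
\[
G(m,n)/J^*(m,n)\to1\quad\text{if and only if}\quad\min(m,n)\to\infty .
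\]
\end{corollary}

\begin{proof}
Since $J^*\le G\le F$, Theorem~\ref{thm:grid} gives one direction. For the other, by symmetry pass to a subsequence with $m$ constant and $n\to\infty$. A greenwave has one nonempty queue per avenue, so Theorem~\ref{thm:strip}(b) gives $G\ge(f-o(1))n$. Now apply Theorem~\ref{thm:strip}(a).
\end{proof}

\section{Performance Evaluation in Heavy Traffic}\label{sec:perf}

In this section, we make both theorems explicit near capacity. Put
\[
a_0=\sqrt{m\lambda_0\zeta},\quad a_1=\sqrt{n\lambda_1\zeta},\quad
a_2=\sqrt{(m+n)\lambda_0\lambda_1L},\qquad
F^\circ(m,n)=\frac{(a_0+a_1+a_2)^2}{2\eps}.
\]
For positive $\theta_0,\theta_1,\theta_2$ with sum one, the \emph{simple cycle} with parameter $\theta$ is the plan with one green of length $s_0U$ and one red of length $s_1U$ per period $U$, where
\begin{equation}\label{eq:cycle}
U=\frac{L}{\theta_2\eps},\qquad s_k=\lambda_k+\theta_k\eps .
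\end{equation}
Note that $s_0U+s_1U+L=U$.

\begin{theorem}\label{thm:heavy}
Let $\eps\to0$ with $\lambda_0,\lambda_1\ge\lambda_*>0$.
\begin{enumerate}
\item[(a)] $F(m,n)/F^\circ(m,n)\to1$ uniformly in $m,n$. If also $\min(m,n)\to\infty$, at any speed, then $J^*(m,n)/F^\circ(m,n)\to1$. The greenwave that runs the simple cycle with $\theta_k=a_k/(a_0+a_1+a_2)$ attains this cost asymptotically.
\item[(b)] For fixed $m$, with $\gamma_m=\pi/(8m+4)$,
\[
\limsup_{n\to\infty}\frac{J^*(m,n)}{fn}\le
\left(\frac{\sqrt{(1-\gamma_m)\zeta}+\sqrt{\lambda_0L}}{\sqrt\zeta+\sqrt{\lambda_0L}}\right)^2+o(1).
\]
\end{enumerate}
\end{theorem}

The cycle length in (a) is a constant divided by $1-\lambda_0-\lambda_1$, as in Webster's formula. Here it is asymptotically optimal among all policies.

For comparison, consider one intersection served exhaustively. The pseudo-conservation law \cite{bg} gives it the cost $(a_0^2+a_1^2+a_2^2)/(2\eps)+(1-\eps)L/2$, with $m=n=1$. If $\lambda_0=\lambda_1$ and $\zeta=L$, this is asymptotically one third of $F(1,1)$. On a large grid this advantage of feedback disappears.

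On long avenues a part of it survives. The table lists the savings over every greenwave that (b) guarantees.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\zeta=\lambda_0L/4$ & $\zeta=\lambda_0L$ & $\zeta/L\to\infty$\\
\midrule
$m=1$ & $9.1\%$ & $13.5\%$ & $26.1\%$\\
$m=2$ & $5.3\%$ & $8.0\%$ & $15.7\%$\\
$m=5$ & $2.4\%$ & $3.6\%$ & $7.1\%$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

We have shown that, with random arrivals, greenwaves are asymptotically optimal exactly when the network grows in both directions. On a large uniform grid, the best fixed-time greenwave is thus a benchmark that no learning algorithm can beat to leading order. On a long avenue, a controller that has converged to a greenwave has not reached the optimum.

The results concern linear delay, one-way roads, uniform rates and straight traffic. They do not cover the quadratic reward used in the experiments of \cite{zhu}, and Theorem~\ref{thm:grid} gives no numerical bound for a grid of a given size. The rate of convergence, the exact optimal cost on an avenue, and the effect of turning traffic remain open.

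\appendix

We first collect tools for a single queue. Then we study blocks of nodes, at a fixed load and in heavy traffic. Finally, we prove optimality on grids and suboptimality on avenues.

\medskip
\noindent\textbf{A. Single-Queue Estimates}

Positive constants $c,C$ may change from line to line. They depend on $Y$, $O$ and the batch law. In Lemmas~\ref{lem:periodic} and~\ref{lem:block} and Proposition~\ref{prop:one}, the load ranges over a compact subset of $\{\lambda_0,\lambda_1,\eps>0\}$, and all choices are uniform on that set.

For an external input $A$ of rate $\lambda$, let $N(t)=A(t)-\lambda t$. Bernstein's maximal inequality, the Berry--Esseen theorem and the Pollaczek--Khinchine formula give, for $t,x,\vartheta>0$ and every interval $\mathcal I$,
\begin{align}
\PP\Big(\sup_{s\le t}|N(s)|\ge x\Big)&\le2e^{-cx^2/(t+x)},\label{eq:bern}\\
\PP(A(t)\in\mathcal I)&\le C(1+|\mathcal I|)/\sqrt t,\label{eq:anti}\\
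\E\sup_{s\ge0}\{N(s)-\vartheta s\}&=\lambda\zeta/(2\vartheta).\label{eq:pk}
\end{align}
We also use Kingman's theorem \cite{kingman}: as $\vartheta\to0$, the supremum in \eqref{eq:pk}, divided by its mean, converges in law to a unit exponential variable.

\begin{lemma}\label{lem:cycle}
The simple cycle \eqref{eq:cycle} has
$\phi_k\le\lambda_k\zeta/(2\theta_k\eps)+s_k(1-s_k)U/2$.
Hence, for $\lambda_0,\lambda_1\ge\lambda_*$,
\[
F\le(1+C\eps)F^\circ\le C(m+n)/\eps .
\]
\end{lemma}

\begin{proof}
Write $S(0,t)=s_kt+\Gamma(t)$. The function $\Gamma$ is a sawtooth of height $s_k(1-s_k)U$. By \eqref{eq:queue}, $V(t)\le W(t)+\max\Gamma-\Gamma(t)$, where $W$ is the content under constant service rate $s_k$. Average over $t$ and use \eqref{eq:pk}. For the last claim take $\theta_k$ proportional to $a_k$, and note that $s_k(1-s_k)=\lambda_0\lambda_1+O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:shift}
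Suppose that node $j$ of an avenue shows the greens of a plan $\pi$, with the $k$-th green delayed by $o_{j,k}\in[0,\bar o]$. Suppose that $o_{j,k}$ is nondecreasing in $j$. The delays may be random. Then the avenue contributes at most $\phi_0(\pi)+\lambda_0\bar o$ to $J$.
\end{lemma}

\begin{proof}
Consider fluid that would leave a single queue under $\pi$ at time $t$, during the $k$-th green. Schedule it to pass node $j$ at time $t+o_{j,k}$. This schedule visits the nodes in order, uses only open time and has rate at most one. By \eqref{eq:queue} and induction on $j$, the actual cumulative outputs are at least the scheduled ones. So the output of the last node by time $t$ is at least that of the single queue by time $t-\bar o$.
\end{proof}

A \emph{$T$-plan} is a deterministic signal on $[0,T]$. Let $v_k(\pi,t)$ be the expected content at time $t$ of an initially empty type-$k$ queue under the $T$-plan $\pi$. Let $\bar v_k(\pi)$ be its average over $[0,T]$.

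We turn a finite list of $T$-plans into a plan as follows. Run them cyclically, and follow each by a \emph{clearing phase} of length $T^{3/4}$. This phase runs the simple cycle with $\theta=(\frac13,\frac13,\frac13)$, apart from bounded stretches at both ends that make the signal legal. Inside a clearing phase, both types satisfy
\begin{equation}\label{eq:clear}
S(s,t)\ge(\lambda_k+\eps/3)(t-s)-C .
\end{equation}

\begin{lemma}\label{lem:periodic}
Let $T$ be large and fix a type $k$. If every $\pi$ in the list has $v_k(\pi,T)\le\sqrt T$, then $\phi_k$ of the resulting plan is at most the average over the list of
\[
\widehat v_k(\pi)=\bar v_k(\pi)+CT^{-1/4}\big(1+\bar v_k(\pi)+v_k(\pi,T)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:queue}, each $T$-plan in the list has $\lambda_k(T-s)-S(s,T)\le\sqrt T$ for all $s$. Look back over a length $x$ from the end of a clearing phase. By \eqref{eq:clear}, the open time exceeds $\lambda_kx$ by at least $\eps x/3-C$ if $x\le T^{3/4}$, and by at least $cxT^{-1/4}$ otherwise. Apply \eqref{eq:bern} on dyadic ranges of $x$. The content $X$ at the start of any $T$-plan then satisfies
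\[
\PP(X>z)\le Ce^{-cz}+Ce^{-cT^{1/4}-czT^{-1/4}},\qquad\text{so}\quad\E X^2\le C .
\]

At time $t$ within that $T$-plan, the content is $V(t)+(X-I^\circ(t))^+$. Here $V$ is the content from an empty start, and $I^\circ(t)=V(t)-A(t)+S(0,t)$ is its unused open time. Both are independent of $X$. If $I^\circ(t)<X$ and $V(t)\le T^{1/4}$, then $A(t)-S(0,t)\in[-X,T^{1/4}]$. Markov's inequality and \eqref{eq:anti} give
\[
\E(X-I^\circ(t))^+\le T^{-1/4}v_k(\pi,t)\,\E X+Ct^{-1/2}\,\E\big[X(1+X+T^{1/4})\big].
\]
The average of this over $[0,T]$ is at most $CT^{-1/4}(1+\bar v_k(\pi))$. During the next clearing phase, the expected content is at most $v_k(\pi,T)+C$, by \eqref{eq:clear} and \eqref{eq:pk}. Clearing phases fill a fraction at most $T^{-1/4}$ of the time.
\end{proof}

\medskip
\noindent\textbf{B. Almost Empty Blocks}

Fix a grid and a policy of finite cost, possibly clairvoyant. The expected content of any queue at time $t$ is at most $t$, decreases at rate at most one, and has bounded time averages. It is therefore $O(\sqrt t)$.

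Move the time origin to an independent uniform point of $[0,H]$. Let $H\to\infty$ along a sequence on which the expected contents of all queues at the origin converge. We call the limits \emph{mean contents}; they sum to at most $J$. A fixed time shift changes the expectation of a content, or of a bounded observable, by an amount that vanishes as $H\to\infty$. The inputs in a fixed window around the origin have their original joint law, up to an event of vanishing probability. We take $H\to\infty$ before any other limit and omit these end effects.

A \emph{block} consists of the nodes shared by $\ell$ consecutive streets and by either one avenue or $\ell$ consecutive avenues. For each of its roads, let $Z(t)$ be the content of that road up to and including its last node in the block. Let $z_k$ be the mean of $Z$, averaged over the type-$k$ roads of the block. Let $K(t)$ be the total fluid that has passed its first node in the block but not its last. Write $\bar K$ for the mean of $K$.

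\begin{lemma}\label{lem:select}
Fix $\ell$. Consider a sequence of grids, loads and policies with $m\le n$, $m\to\infty$, $\lambda_k\ge\lambda_*$ and $J\le F$. There are $\ell\times\ell$ blocks with $\eps\bar K\to0$ and $mz_0+nz_1\le(1+o(1))J$.
\end{lemma}

\begin{proof}
Take $\lfloor m/\ell\rfloor\lfloor n/\ell\rfloor$ disjoint blocks in a rectangular array. The average of $mz_0+nz_1$ over them is at most $(1+o(1))J$. By Lemma~\ref{lem:cycle}, the average of $\eps\bar K$ is $O(\ell^2/m)$. Discard the vanishing fraction with $\eps\bar K>m^{-1/2}$, and take the best remaining block.
\end{proof}

\begin{lemma}\label{lem:block}
For $T\ge1$ and $\eta>0$ there are $\ell$, $\kappa>0$ and a finite set $\mathcal P$ of $T$-plans with the following property. For any block with $\bar K\le\kappa$ there is a random $\pi\in\mathcal P$, with expected green time at least $\lambda_0T-\eta$, such that
\[
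\E\,v_k(\pi,t)\le z_k+\eta,\qquad0\le t\le T .
\]
This holds for $k=1$, and also for $k=0$ if the block has $\ell$ avenues.
\end{lemma}

\begin{proof}
Fix $0<\delta<\min(1,Y,O)/3$. Call fluid that leaves the block during $[0,T]$ \emph{prompt} if it passed its first node in the block at most $\delta$ earlier. Any other fluid leaving during $[0,T]$ is counted in $K$ for a time $\delta$ before it leaves. Its total amount $M$ satisfies $\delta M\le\int_{-\delta}^TK(t)\,dt$, so $\E M\le2T\kappa/\delta$.

Apart from a null set, which we discard, fluid passes nodes only at open times. Suppose prompt avenue fluid leaves at $t$ and prompt street fluid leaves at $t'$. Their roads share a node in the block. That node was green at some time in $[t-\delta,t]$ and red at some time in $[t'-\delta,t']$. Hence
\[
t'\ge t+Y-\delta\qquad\text{or}\qquad t\ge t'+O-\delta .
\]
The exit times of prompt fluid thus form at most $CT$ clusters of alternating type. Replace each cluster by its convex hull, remove its last $\delta$, and round its endpoints inwards to $\delta\mathbb Z$. Drop the intervals that vanish. Conflicting intervals are now separated by at least $Y$ or $O$, as required. So they extend, by a fixed rule, to a $T$-plan $\pi$ in a finite set $\mathcal P$ that depends only on $T$ and $\delta$.

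Each road leaves the block at rate at most one. Its output during $[s,t]\subset[0,T]$ is therefore at most $S^\pi(s,t)+CT\delta+M$. The expected output of an avenue during $[0,T]$ is $\lambda_0T$, so the expected green time is at least $\lambda_0T-CT\delta-\E M$. Also, by \eqref{eq:queue}, every road satisfies
\[
Z(t)\ge V^\pi(t)-CT\delta-M ,
\]
where $V^\pi$ is the initially empty queue fed by that road's external input and run under $\pi$.

For each fixed member of $\mathcal P$, the $\ell$ variables $V^\pi(t)$ of type $k$ are independent, with mean $v_k(\pi,t)$ and variance at most $CT^2$. Their average deviates from the mean by at most $CT/\sqrt\ell$ in $L^1$. Summing this bound over $\mathcal P$ allows $\pi$ to depend on the inputs in any way:
\[
\E\,v_k(\pi,t)\le z_k+CT\delta+2T\kappa/\delta+CT|\mathcal P|/\sqrt\ell .
\]
Choose $\delta$ first, and then $\kappa$ and $\ell$.
\end{proof}

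\begin{proposition}\label{prop:one}
For $\eta\in(0,1)$ and $\bar z<\infty$ there are $\ell$, $\kappa>0$ and $C'<\infty$ such that, if a block has $\bar K\le\kappa$ and $z_1\le\bar z$, then some plan has $\phi_1\le z_1+\eta$ and $\phi_0\le C'$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:block} with a large $T$ and error $\eta/4$. Condition $\pi$ on $v_1(\pi,T)\le\sqrt T$, an event of probability at least $1-(\bar z+1)/\sqrt T$. After conditioning, $\E\widehat v_1(\pi)\le z_1+\eta/2$, and the expected green time is at least $\lambda_0T-(\bar z+2)\sqrt T$.

Since $\mathcal P$ is finite, there is a list of $T$-plans from the support of this law whose averages match both expectations to within $\eta/2$. Its length is bounded in terms of $T$ and $\eta$. Lemma~\ref{lem:periodic} turns the list into a plan with $\phi_1\le z_1+\eta$.

By \eqref{eq:clear}, each clearing phase gives the avenue a surplus $cT^{3/4}$ of green time. This outweighs the average deficit of order $\sqrt T$. The plan therefore has a bounded period and a green surplus of at least one per period. As in Lemma~\ref{lem:cycle}, \eqref{eq:pk} bounds $\phi_0$.
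\end{proof}

\medskip
\noindent\textbf{C. Blocks in Heavy Traffic}

When $\eps\to0$, the delays inside the selected block may be much longer than $L$, and Lemma~\ref{lem:block} no longer applies. We account for the lost time in another way.

\begin{proposition}\label{prop:heavy}
If $\eps\to0$, $\lambda_k\ge\lambda_*$ and $\min(m,n)\to\infty$, then all clairvoyant policies satisfy $J\ge(1-o(1))F^\circ$.
\end{proposition}

\begin{proof}
Since $J^*\le F$, it suffices to treat policies with $J\le F$. By symmetry and passage to a subsequence, assume that $m\le n$, that $m/n\to\rho\in[0,1]$, and that the load and $\eps J/n$ converge. Fix integers $\ell,M$ and numbers $\alpha,R>0$. Take the blocks of Lemma~\ref{lem:select}, and put $h=\alpha/\eps^2$ and $w=R/\eps$. Random errors written as $o(1/\eps)$ are of that order in $L^1$.

Let $P_{ij}(t)$ be the cumulative avenue output of node $(i,j)$ minus $\lambda_0t$. Let $P_i$ be this quantity at the last node of avenue $i$ in the block. Define $Q_{ij}$ and $Q_j$ for streets in the same way. Then $|P_{ij}-P_i|\le K$ and $|Q_{ij}-Q_j|\le K$. The time during which node $(i,j)$ passes no fluid is
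\begin{equation}\label{eq:lost}
\Lambda_{ij}(t)=\eps t-P_{ij}(t)-Q_{ij}(t).
\end{equation}
It is nondecreasing, grows at mean rate $\eps$, and grows by at least $L$ between consecutive greens.

\emph{Step 1: the sawtooth is common to the block.}
The process $K$ is $2\ell$-Lipschitz and $\eps\bar K\to0$. Comparing $K$ with its values on a mesh of width $\beta/\eps$, and then letting $\beta\to0$, gives $\sup_{|u-t|\le w}K(u)=o(1/\eps)$. Over the same window, each $\Lambda_{ij}$ has mean increment $2R$. By \eqref{eq:lost}, the increments from $t$ to $u$ of all the processes $P_i$, $P_{ij}$, $-Q_j$, $-Q_{ij}$ agree up to $o(1/\eps)$, uniformly in $|u-t|\le w$. Fix one avenue $i_0$ of the block and put
\[
\sigma(t)=\max_{|u-t|\le w}\{P_{i_0}(u)-P_{i_0}(t)\}\in[0,w].
\]
Up to $o(1/\eps)$, we may compute $\sigma$ from any $P_i$ or $P_{ij}$, even a randomly chosen one. With $N_i$ the centered input of avenue $i$,
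\begin{equation}\label{eq:balance}
Z_i(t)=Z_i(u)+N_i(t)-N_i(u)+P_i(u)-P_i(t).
\end{equation}
The oscillation of $N_i$ over the window has mean $O(\eps^{-1/2})$, and $Z_i(u)\ge0$. Hence
\begin{equation}\label{eq:saw}
Z_i(t)\ge\sigma(t)-o(1/\eps).
\end{equation}

\emph{Step 2: division of the spare capacity.}
Cut time into cells of length $h$, and let $\Delta$ denote the increment over a cell. In each cell choose $i^*$ to maximize $\Delta P_i$ and $j^*$ to maximize $\Delta Q_j$. Define
\[
\theta_0=\frac{\E\Delta P_{i^*}}{\eps h},\qquad
\theta_1=\frac{\E\Delta Q_{j^*}}{\eps h},\qquad
\theta_2=\frac{\E\Delta\Lambda_{i^*j^*}}{\eps h}.
\]
These do not depend on the cell. They are nonnegative, since $\E\Delta P_i=\E\Delta Q_j=0$. By \eqref{eq:lost} they sum to $1+o(1)$. Pass to a subsequence on which they converge, and write $\theta$ for the limit.

\emph{Step 3: the height of the sawtooth.}
The signal at $(i^*,j^*)$ cuts the cell into at most $\nu$ green pieces and at most $\nu$ non-green pieces, where $\nu=\Delta\Lambda_{i^*j^*}/L+2$. Their total lengths are at least the avenue output and the street output of that node, respectively. So the total lengths have means at least $\lambda_0h-o(h)$ and $\lambda_1h-o(h)$.

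Compute $\sigma$ from $P_{i^*j^*}$. At a time $x$ after the start of a non-green piece, it is at least $\lambda_0\min(x,w)$. At a time $x$ before the end of a green piece, it is at least $\lambda_1\min(x,w)$ minus the increment of $\sum_{i,j}\Lambda_{ij}$ over the next $w$ time units. That increment has mean $O(1)$.

For $0\le y\le w$ and $x\ge0$ we have $\int_0^x\min(s,w)\,ds\ge xy-y^2/2$. Put $U=\min(L/\theta_2,R)/\eps$. Take $y=\lambda_1U$ on non-green pieces and $y=\lambda_0U$ on green pieces. Since $\lambda_0+\lambda_1\to1$, summing over the pieces gives
\[
h\,\E\sigma\ge\lambda_0\lambda_1\big(hU-\tfrac12U^2\,\E\nu\big)-o(h/\eps).
\]
As $U\E\nu\le(1+o(1))h$, we obtain
\begin{equation}\label{eq:height}
\eps\,\E\sigma\ge\tfrac12\lambda_0\lambda_1\min(L/\theta_2,R)-o(1).
\end{equation}

\emph{Step 4: averaging over the avenues.}
For $0\le r\le M$, let $\xi_i(r)=N_i(0)-N_i(-rh)$. Let $q_r$ be the sum of $\Delta P_{i^*}$ over the $r$ cells before time $0$, minus $\sigma(-rh)$. By \eqref{eq:balance} and \eqref{eq:saw},
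\[
Z_i(0)\ge\max_{r\le M}\{\xi_i(r)-q_r\}-o(1/\eps).
\]
The vector $q$ is the same for all $i$. For a deterministic vector $q$, put $g(q)=\E\max_r\{\xi_i(r)-q_r\}$. This is a convex function.

Whatever $q$ is, the maximum is a $1$-Lipschitz function of $\xi_i$. So its average over the $\ell$ avenues differs from $g(q)$ by at most the Wasserstein-$1$ distance between the empirical law of the $\xi_i$ and their true law. The vectors $\eps\xi_i$ are i.i.d.\ in $\mathbb R^{M+1}$ with bounded second moments. Truncation and a partition into small cubes show that this distance has mean at most $\omega(\ell)/\eps$. Here $\omega$ does not depend on $\eps$, and $\omega(\ell)\to0$ as $\ell\to\infty$. By Jensen's inequality,
\[
z_0\ge g(\E q)-\omega(\ell)/\eps-o(1/\eps),\qquad
\E q_r=r\theta_0\alpha/\eps-\E\sigma+o(1/\eps).
\]
Let $\mathcal B$ be a standard Brownian motion. The central limit theorem and \eqref{eq:height} give, for $k=0$,
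\[
\liminf\eps z_k\ge\tfrac12\lambda_0\lambda_1\min(L/\theta_2,R)
+\E\max_{r\le M}\big\{\sqrt{\lambda_k\zeta}\,\mathcal B(r\alpha)-\theta_kr\alpha\big\}-\omega(\ell).
\]
By symmetry this also holds for $k=1$, with the same $\theta_2$.

Recall that $mz_0+nz_1\le(1+o(1))J$. Let $R\to\infty$, $\alpha\to0$ and $M\alpha\to\infty$, with $\ell$ so large that $\omega\to0$, along a sequence on which $\theta$ converges. The supremum of $\sqrt{\lambda_k\zeta}\,\mathcal B(t)-\theta_kt$ has mean $\lambda_k\zeta/(2\theta_k)$, which is infinite if $\theta_k=0$. Fatou's lemma yields
\[
\lim\frac{\eps J}n\ge\frac{\rho\lambda_0\zeta}{2\theta_0}+\frac{\lambda_1\zeta}{2\theta_1}
+\frac{(1+\rho)\lambda_0\lambda_1L}{2\theta_2},
\]
where the first term is omitted if $\rho=0$. Since $\theta_0+\theta_1+\theta_2=1$, the Cauchy--Schwarz inequality bounds the right side below by $\lim\eps F^\circ/n$.
\end{proof}

\medskip
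\noindent\textbf{D. Optimality on Large Grids}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(a)]
Lemma~\ref{lem:cycle} and Proposition~\ref{prop:heavy} give the claims about $J^*$ and the simple cycle. Both $F$ and $F^\circ$ are homogeneous of degree one in $(m,n)$. With $r=\lceil1/\eps\rceil$, we therefore have $F(m,n)\ge J^*(rm,rn)/r\ge(1-o(1))F^\circ(m,n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Take any sequence of grids, loads and clairvoyant policies with $\min(m,n)\to\infty$ and $J\le F$. It suffices to find a subsequence on which $J/F\to1$. We may assume that $m\le n$, that $m/n\to\rho$, and that the load converges. If $\eps\to0$, use Lemma~\ref{lem:cycle} and Proposition~\ref{prop:heavy}.

Otherwise the loads stay in a compact set. Then $cn\le F\le Cn$, where the lower bound is \eqref{eq:pk} for a queue that is always open. Fix $\eta\in(0,1)$, and use the blocks of Lemma~\ref{lem:select}. They have $\bar K\to0$ and $z_1\le C$.

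If $\rho=0$, take $\ell$ from Proposition~\ref{prop:one}. Then
\[
F\le mC'+n(z_1+\eta)\le J+\eta n+o(n).
\]
If $\rho>0$, then also $z_0\le C$. Take $T$ large and $\ell$ from Lemma~\ref{lem:block}. With probability at least $1-C/\sqrt T$, its random $T$-plan has $v_k(\pi,T)\le\sqrt T$ for both types. Among these outcomes choose one that minimizes $m\widehat v_0+n\widehat v_1$, and apply Lemma~\ref{lem:periodic} to it. This gives
\[
F\le\frac{\E[m\widehat v_0(\pi)+n\widehat v_1(\pi)]}{1-C/\sqrt T}\le J+Cn(\eta+T^{-1/4})+o(n).
\]
Since $\eta$ and $T$ are arbitrary, $F\le J+o(n)$ in both cases.
\end{proof}

\medskip
\noindent\textbf{E. Suboptimality on Long Avenues}

In the policies below, all $m$ nodes of a street show the same signal. Each street therefore has a single queue. A \emph{closed interval} is an orange, green and yellow in succession. We extend inputs to negative times and to streets $j>n$ by independent copies, which the controller simulates. Starting a street queue at time $-\infty$ only increases it, so we analyze that version.

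Fix the load and $m$, and take a plan $\pi$ of period $P$ with $\phi_0(\pi)<\infty$ and $\phi_1(\pi)\le f+1$. \emph{No constant below depends on $\pi$.} Join closed intervals that are separated by a red shorter than $\lambda_1L/2$, and call the resulting maximal intervals \emph{units}. Let unit $u$ start at $t_u$, and let $\mathcal C_u$ be the union of its closed intervals.

Every closed interval has length at least $L$. So for $t$ in unit $u$ we have $S(t_u,t)\le\lambda_1(t-t_u)/2$, and hence $\E V(t)\ge\lambda_1(t-t_u)/2$. It follows that units are finite, and that those longer than $x_0=8(f+1)/(\lambda_0\lambda_1)$ fill a fraction at most $\lambda_0/2$ of the time. Call the other units \emph{short}. Since $\phi_0<\infty$, green fills a fraction at least $\lambda_0$. Summing over one period,
\begin{equation}\label{eq:short}
\frac1P\sum_{u\text{ short}}|\mathcal C_u|\ge\frac{\lambda_0}2 .
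\end{equation}

Let $V$ be the content of a street with input $B$ under $\pi$. If $V(t)>0$, let $\tau(t)$ be the arrival epoch that began the current busy period. Define
\[
\Xi_u=\int_{-\infty}^\infty\one\{V(t)>0\}\big(\one\{\tau(t)\in\mathcal C_u\}-\one\{t\in\mathcal C_u\}\big)\,dt .
\]
By periodicity, the sum of $\E|\Xi_u|$ over one period is at most $2P$.

\begin{lemma}\label{lem:deriv}
Let $0<\delta<\min(1,\lambda_1L/4)$. Delay each unit $u$ by $\delta\chi_u$, where $\chi_u\in\{-1,0,1\}$ may depend on the input, and the joint law of the input and $\chi$ is invariant under a shift by $P$. Then the average expected content of the street is at most
\[
\phi_1(\pi)+\frac\delta P\sum_u\E[\chi_u\Xi_u]+C\delta^{10/9},
\]
where the sum is over one period.
\end{lemma}

\begin{proof}
Distinct units are more than $2\delta$ apart, so the new signal is legal. Let $\chi(t)=\chi_u$ on $\mathcal C_u$, and $\chi(t)=0$ during red. The cumulative open time changes by at most $\delta$ at every time. It changes by exactly $\delta\chi(t)$ unless $t$ is within $\delta$ of an endpoint of a closed interval.

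The content $V(t)$ is the largest of the following candidates: $0$, and $B[s,t]-S(s,t)$ for arrival epochs $s\le t$. Each candidate changes by at most $2\delta$, and so does $V(t)$. Suppose that the best candidate leads by more than $4\delta$, and that neither $t$ nor $\tau(t)$ is within $\delta$ of an endpoint. Then $V(t)$ changes by exactly
\[
\delta\,\one\{V(t)>0\}\big(\chi(\tau(t))-\chi(t)\big).
\]
The average expectation of this expression is the second term in the lemma. It remains to show that the exceptional event has probability $O(\delta^{1/9})$ when $t$ is uniform over a period. Put $T=\delta^{-4/9}$.

If a candidate with $s\le t-T$ is within $4\delta$ of the best, then
\[
-V(t-T)-4\delta\le B(t-T,t]-S(t-T,t)\le V(t).
\]
By Markov's inequality at level $T^{1/4}$ and \eqref{eq:anti}, this has probability at most $CT^{-1/4}$. Given the arrival epochs, the difference of any two other candidates contains an independent batch size, which has a bounded density. So a near tie among them has probability at most $CT^2\delta$. Finally, endpoints occur at rate at most $2/L$. The probability that $t$ or an epoch in $(t-T,t]$ is within $\delta$ of one is at most $CT\delta$. The three bounds sum to $O(\delta^{1/9})$.
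\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strip}]
(a) Put $\ell=32m$ and $t_0=\ell\bar x+1$. Divide the streets into consecutive \emph{groups} of $\ell$. Call a group \emph{loaded} for a short unit $u$ if each of its streets receives more than $t_0+x_0+1$ fluid during $[t_u-t_0-1,t_u-t_0]$. This has a probability $p>0$ that does not depend on $u$ or $\pi$. Under $\pi$, every street $j$ of a loaded group has positive content throughout $[t_u-1,t_u+x_0]$. No busy period begins in $\mathcal C_u$, so $\Xi_{j,u}=-|\mathcal C_u|$.

Choose $M$ with $(1-p)^M\le1/2$, and form \emph{sections} of $M$ consecutive groups. Put $d_u=\E\,\Xi_{j,u}$. For a short unit $u$, consider two rules within a section.
\begin{itemize}
\item Set $\chi_{j,u}=-\operatorname{sign}(d_u)$ for all $j$. Then $\sum_j\E[\chi_{j,u}\Xi_{j,u}]=-M\ell|d_u|$.
\item Set $\chi_{j,u}=1$ from the first street of the first loaded group onwards, and $\chi_{j,u}=0$ elsewhere. The event that a given group is the first loaded one is independent of the inputs of later groups. Hence $\sum_j\E[\chi_{j,u}\Xi_{j,u}]\le-\ell|\mathcal C_u|/2+M\ell|d_u|$.
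\end{itemize}
Use the rule with the smaller expectation. That expectation is at most the average of the two bounds, which is $-\ell|\mathcal C_u|/4$. For long units, and in a final incomplete section, set $\chi=0$. By \eqref{eq:short} and Lemma~\ref{lem:deriv}, the streets of a full section cost at most
\[
M\ell\,\phi_1(\pi)-4m\lambda_0\delta+CM\ell\,\delta^{10/9}.
\]

Run this construction in section $r=1,2,\dots$ on a clock that is delayed by $2r\delta$. This does not change the street costs. The total delay $\delta(2r+\chi_{j,u})$ is positive and nondecreasing along the whole avenue, so Lemma~\ref{lem:shift} applies.

The policy is causal. On the clock of its section, street $j$ needs $\chi_{j,u}$ from time $t_u-\delta$ on. This value uses only inputs up to time $t_u-\ell\bar x-1$, on streets at most $\ell$ positions downstream. We conclude that
\[
\limsup_{n\to\infty}\frac Jn\le\phi_1(\pi)+\frac{-4m\lambda_0\delta+2m\lambda_0\delta}{M\ell}+C\delta^{10/9}.
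\]
Choose $\delta$ so that the last two terms have a negative sum. This choice does not depend on $\pi$. Then let $\phi_1(\pi)$ approach $f$.

(b) We may assume that $\eta<\min(1,f)$. Apply Proposition~\ref{prop:one} with error $\eta/2$ and $\bar z=f$. Every $1\times\ell$ block with $\bar K\le\kappa$ then has $z_1\ge f-\eta/2$. Cut a given avenue into $\lfloor n/\ell\rfloor$ such blocks. The sum of $\ell z_1$ over them is at most $J\le(f-\eta)n$. So the number of blocks with $\bar K\le\kappa$ is at most $(n/\ell)(f-\eta)/(f-\eta/2)$. Each of the remaining blocks, a positive fraction of the total, has a node with mean avenue content above $\kappa/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(b)]
Start from a simple cycle \eqref{eq:cycle} with fixed $\theta$. We let each street hold a platoon for as long as it and the next few streets can use the extra red. Fix $\beta>0$ and an integer $R$. Put
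\[
s=s_1,\qquad\mu=\frac{\lambda_1\zeta}{2\theta_1\eps},\qquad d=\frac{\beta\mu}{1-s},\qquad t_0=R(d+\bar x)+1 .
\]
Let $W_j$ be the stationary content of a virtual queue with input $B_j$ and constant service rate $s$. It has mean $\mu$. Define
\begin{align*}
e_{j,k}&=\frac1{1-s}\min\Big\{R\beta\mu,\ \min_{0\le r\le R}\big[W_{j+r}\big(kU+(j+r)d-t_0\big)+r\beta\mu\big]\Big\},\\
\tilde e_{j,k}&=\max_{l\ge0}\{e_{j,k-l}-lsU\}.
\end{align*}
Both lie in $[0,Rd]$, and only a bounded number of values of $l$ matter. Street $j$ begins its $k$-th closed interval, of length $(1-s)U$, at time $kU+jd+\tilde e_{j,k}$.

The next red has length $sU+\tilde e_{j,k+1}-\tilde e_{j,k}\ge0$, so the signal is legal. The lead time $t_0$ makes the rule causal. The definition gives $e_{j,k}\le e_{j+1,k}+d$, and hence the same inequality for $\tilde e$. So $jd+\tilde e_{j,k}$ is nondecreasing in $j$. By Lemma~\ref{lem:shift}, as $n\to\infty$ the avenues cost at most $m\lambda_0d\le m\beta\mu$ per street.

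Now fix a street and drop the index $j$. Write $S(v,t)=s(t-v)+\Gamma(t)-\Gamma(v)$. We can normalize $\Gamma$ so that it equals $(1-s)\tilde e_k$ at the start of every closed interval $k$. It falls by $s(1-s)U$ during that interval and then rises linearly to its next peak. By \eqref{eq:queue},
\begin{equation}\label{eq:elastic}
V(t)+\Gamma(t)=\sup_{v\le t}\{B[v,t]-s(t-v)+\Gamma(v)\}.
\end{equation}
The term $r=0$ in the definition of $e$ shows that $\Gamma(v)\le W(v')$ for some $v'$ with $|v'-v|\le C/\eps$.

Let $\Omega$ be the largest oscillation of $W$ over a window of length $2C/\eps$ that meets $[t-\eps^{-3},t]$. By \eqref{eq:bern}, $\eps\Omega\to0$ in probability. Since $W(v-)+B[v,t]-s(t-v)\le W(t)$, the terms of \eqref{eq:elastic} with $v\ge t-\eps^{-3}$ are at most $W(t)+\Omega$. The older terms are all negative with probability tending to one, because their drift is below $-\theta_1\eps^{-2}$. In every case the supremum is at most $W(t)+R\beta\mu$. Therefore, uniformly in $t$,
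\[
\E V(t)\le\mu-\E\Gamma(t)+o(1/\eps).
\]
The same oscillation bound shows that the bounded variables $\eps(\tilde e_{k+1}-\tilde e_k)$ and $\eps(\tilde e_k-e_k)$ tend to zero in probability. So the time average of $\E\Gamma$ is $(1-s)\E e_k-s(1-s)U/2+o(1/\eps)$.

Let $E_0,E_1,\dots$ be independent unit exponential variables. By Kingman's theorem, the total cost per street is at most
\[
\frac{\lambda_0\lambda_1L}{2\theta_2\eps}
+\mu\Big(1+m\beta-\E\min\big\{R\beta,\ \min_{r\ge0}(E_r+r\beta)\big\}\Big)+o(1/\eps).
\]
Let $R\to\infty$. Convexity of $y\mapsto(x-y)^+$ gives $\sum_{r\ge0}(x-r\beta)^+\le(x+\beta/2)^2/(2\beta)$. Hence
\[
\E\min_{r\ge0}(E_r+r\beta)=\int_0^\infty e^{-\sum_r(x-r\beta)^+}dx
\ge\int_{\beta/2}^\infty e^{-y^2/(2\beta)}dy\ge\sqrt{\frac{\pi\beta}2}-\frac\beta2 .
\]
With $\beta=\pi/(2(2m+1)^2)$, the factor multiplying $\mu$ is at most $1-\gamma_m$. Letting $\theta_0\to0$ and optimizing $\theta_1,\theta_2$, we obtain
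\[
\limsup_{n\to\infty}\frac{J^*(m,n)}n\le\frac{\lambda_1+o(1)}{2\eps}\Big(\sqrt{(1-\gamma_m)\zeta}+\sqrt{\lambda_0L}\Big)^2 .
\]
Part (a), which is uniform in $n$, gives $f=(\lambda_1+o(1))(\sqrt\zeta+\sqrt{\lambda_0L})^2/(2\eps)$. Dividing completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{zhu} M.~Zhu, X.-Y.~Liu, S.~Borst, and A.~Walid, ``Deep reinforcement learning for traffic light control in intelligent transportation systems,'' arXiv:2302.03669, 2023.

\bibitem{webster} F.~V.~Webster, \emph{Traffic Signal Settings}, Road Research Technical Paper 39, 1958.

\bibitem{borst} S.~C.~Borst, O.~J.~Boxma, J.~H.~A.~Harink, and G.~B.~Huitema, ``Optimization of fixed time polling schemes,'' \emph{Telecommunication Systems}, vol.~3, 1994.

\bibitem{boonHT} M.~Boon, G.~Janssen, J.~van Leeuwaarden, and R.~Timmerman, ``Optimal capacity allocation for heavy-traffic fixed-cycle traffic-light queues and intersections,'' arXiv:2104.04303, 2021.

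\bibitem{cpr} E.~G.~Coffman, A.~A.~Puhalskii, and M.~I.~Reiman, ``Polling systems in heavy traffic: A Bessel process limit,'' \emph{Mathematics of Operations Research}, vol.~23, 1998.

\bibitem{rw} M.~I.~Reiman and L.~M.~Wein, ``Dynamic scheduling of a two-class queue with setups,'' \emph{Operations Research}, vol.~46, 1998.

\bibitem{newell} G.~F.~Newell, \emph{Theory of Highway Traffic Signals}. Institute of Transportation Studies, University of California, Berkeley, 1989.

\bibitem{mpv} A.~Muralidharan, R.~Pedarsani, and P.~Varaiya, ``Analysis of fixed-time control,'' arXiv:1408.4229, 2014.

\bibitem{boonNet} M.~Boon and J.~van Leeuwaarden, ``Networks of fixed-cycle intersections,'' arXiv:1611.02947, 2016.

\bibitem{varaiya} P.~Varaiya, ``Max pressure control of a network of signalized intersections,'' \emph{Transportation Research Part C}, vol.~36, 2013.

\bibitem{hsieh} P.-C.~Hsieh \emph{et al.}, ``Throughput-optimal scheduling for multi-hop networked transportation systems with switch-over delay,'' arXiv:1701.03991, 2017.

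\bibitem{brockfeld} E.~Brockfeld, R.~Barlovic, A.~Schadschneider, and M.~Schreckenberg, ``Optimizing traffic lights in a cellular automaton model for city traffic,'' arXiv:cond-mat/0107056, 2001.

\bibitem{lammer} S.~L\"ammer and D.~Helbing, ``Self-control of traffic lights and vehicle flows in urban road networks,'' arXiv:0802.0403, 2008.

\bibitem{liu} X.-Y.~Liu, Z.~Ding, S.~Borst, and A.~Walid, ``Deep reinforcement learning for intelligent transportation systems,'' arXiv:1812.00979, 2018.

\bibitem{song} X.~Song, K.~Eder, J.~Lawry, and R.~E.~Wilson, ``Systematic analyses of reinforcement learning controllers in signalized urban corridors,'' arXiv:2604.02025, 2026.

\bibitem{ww} R.~R.~Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{Journal of Applied Probability}, vol.~27, 1990.

\bibitem{glasserman} P.~Glasserman, \emph{Gradient Estimation via Perturbation Analysis}. Kluwer, 1991.

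\bibitem{imry} Y.~Imry and S.-K.~Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Physical Review Letters}, vol.~35, 1975.

\bibitem{bg} O.~J.~Boxma and W.~P.~Groenendijk, ``Pseudo-conservation laws in cyclic-service systems,'' \emph{Journal of Applied Probability}, vol.~24, 1987.

\bibitem{kingman} J.~F.~C.~Kingman, ``The single server queue in heavy traffic,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~57, 1961.

\end{thebibliography}

\end{document}
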